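# The Cost of Changing Dimension on the Conway Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspaces of $\mathbb R^m$ of all dimensions embed in one sphere, and a random walk on this sphere has been proposed as a replacement for reversible jump sampling. We ask whether the walk can move between dimensions. We prove that if each point represents its nearest subspace, then the dimension stays within $\delta m$ of $m/2$ for $e^{c(\delta)m}$ steps, whatever the data, the loss, the temperature and the adaptive step sizes. In equilibrium, for every likelihood, a transition out of the dimensions at most $d=o(m)$ has probability at most $(2+\sqrt3)^{-m+o(m)}$ per step. The proofs use a gradient estimate that is uniform in the step size, and the log-concavity of the number of positive eigenvalues of a Gaussian symmetric matrix. We also show that rounding by the trace on a larger sphere lets the dimension move.

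## 1. Introduction

Inference for a subspace of unknown dimension arises in principal components analysis, factor models and mixtures of subspaces. The parameter space is a disjoint union of Grassmannians, and a sampler has to travel between its components. The standard tool is reversible jump MCMC [10]. Alternatives include the Gibbs sampler of Hoff [12] and the recent sticky manifold processes of Shiba, Hardcastle and Kamatani [17].

St. Thomas, Lin, Lim and Mukherjee [18] proposed to avoid jumps altogether. The projection matrices of all subspaces of $\mathbb R^m$ lie on a single sphere [5], which they call the Conway sphere. They run a random walk on it, round each proposal to the closest subspace, and accept or reject according to a loss that penalizes dimension. The hope is that a connected state space avoids the mixing problems of reversible jump methods. To our knowledge it has not been asked whether such a walk can in fact change its dimension.

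We show that it essentially cannot. Started from a uniform point, the walk has dimension $m/2+O(\sqrt m\log^{5/2}m)$ for any polynomial number of steps. It needs exponentially many steps to move by a fraction of $m$ (Theorem 3.3). This holds for every acceptance rule that sees the proposal only through its subspace, so no penalty, however strong, helps. A start in equilibrium does not help either. For every positive likelihood, polynomial mixing requires the posterior median of $|d-m/2|$ to be $O(\log^2m)$. A posterior on dimensions $o(m)$ needs at least $(2+\sqrt3)^{m-o(m)}$ steps (Theorems 4.2 and 4.3).

The pseudocode of [18] departs from this geometric description. It reads the dimension from a trace, which does not give the closest subspace, and it uses a radius larger than that of the Conway sphere. We show that either change alone leaves an exponential bottleneck, while the two together allow the dimension to move.

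The closest earlier work is static. Dean and Majumdar [6] and Majumdar, Nadal, Scardicchio and Vivo [14] studied the probability that a Gaussian matrix has an atypical number of positive eigenvalues. They found that under this constraint the eigenvalues pile up on one side of zero and leave a gap on the other. Exponential mixing bounds for spiked matrix models, such as [9], come from the shape of a particular likelihood. The obstruction here is present for all likelihoods.

The main idea is that the likelihood does not see an eigenvalue until it changes sign. The acceptance rule can therefore act as a one-way gate at zero, but it has almost no influence on eigenvalues away from zero. Eigenvalues that have passed through the gate repel those that have not, and a gap opens which the rule cannot close.

Section 2 specifies the samplers. Section 3 treats a random start and Section 4 treats equilibrium. Section 5 considers rounding by the trace, and Section 6 discusses what remains open.

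## 2. Model specification

### 2.1. Notation

Let $m\ge2$. The space $\operatorname{Sym}(m)$ of real symmetric matrices has dimension $N=m(m+1)/2$, inner product $\langle A,B\rangle=\operatorname{tr}AB$ and norm $|A|$. We write $G$ for a standard Gaussian vector in this space, that is, a matrix from the Gaussian orthogonal ensemble (GOE). We write $\varsigma$ for the uniform law on the unit sphere. Eigenvalues are listed in decreasing order. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.2. The spherical embedding

Every orthogonal projection $P$ satisfies $|P-I/2|=\sqrt m/2$. The Conway sphere is the sphere with this centre and radius. A nonzero $X\in\operatorname{Sym}(m)$ represents the point
$$Q=\frac I2+\frac{\sqrt m}{2}\frac{X}{|X|}.$$
The projection closest to $Q$ maximizes $\langle P,X\rangle$. For invertible $X$ it is therefore the projection $P(X)$ onto the span of the eigenvectors with positive eigenvalues. This is true for any radius in place of $\sqrt m/2$. We write $d(X)$ for the rank of $P(X)$.

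### 2.3. Sampler specification

A *subspace sampler* starts at $X_0=G_0$. At step $t$ it chooses a step size $\sigma_t>0$ and a measurable function $a_t$ from projections to $[0,1]$. Both may depend on the entire history. It then draws a fresh copy $G_{t+1}$ of $G$ and sets
$$Y=X_t+\sigma_tG_{t+1},\qquad X_{t+1}=\begin{cases}Y&\text{with probability }a_t(P(Y)),\\ X_t&\text{otherwise.}\end{cases}$$

The update of one mixture component in [18, Section 3.1], with closest-subspace rounding in the metric above, has this form. The data, the other components and the tuning of temperature and step size are all part of the history. Normalizing $X_t$ after each step gives the same class, since $\sigma_t$ absorbs the scale.

## 3. Posterior sampling from a random start

### 3.1. The influence of the acceptance rule

For an arbitrary bounded function of the proposal, the gradient of the acceptance probability can be of order $1/\sigma$. For a function of the proposed subspace we obtain a bound that does not involve $\sigma$. It resembles Hamilton's gradient estimate [11], and its proof uses the Gaussian change of variables formula [15].

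**Lemma 3.1.** *Let $a$ be a measurable function from projections to $[0,1]$, let $\sigma>0$, and put $h(X)=\mathbb E\,a(P(X+\sigma G))$. Let $u$ be a unit eigenvector of $X$ with eigenvalue $\lambda$. If $h(X)\ge e^{-H}$ with $0<H\le m/4$, then*
$$|\lambda\,u^{\mathsf T}\nabla h(X)u|\le 8\sqrt{mH}\;h(X).$$

*Proof.* The case $\lambda=0$ is trivial. By scaling, and replacing $X$ by $-X$ and $a(P)$ by $a(I-P)$ if necessary, we may assume $\lambda=1$. Put
$$\phi(y)=\min(1,y_+),\qquad v(Y)=\phi(Y)u,\qquad V(Y)=v(Y)v(Y)^{\mathsf T}.$$
We use three properties of $V$.

(i) We have $V(X)=uu^{\mathsf T}$ and $0\preceq V(Y)\preceq\phi(Y)^2\preceq Y_+$. Hence $P(Y+\epsilon V(Y))=P(Y)$ for $|\epsilon|<1$.

(ii) The map $Y\mapsto\phi(Y)$ is $1$-Lipschitz in the Frobenius norm, and $|v|\le1$. Hence $V$ is $2$-Lipschitz. Its derivative has rank at most $m$ almost everywhere, because $V$ factors through $\mathbb R^m$.

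(iii) Since $|\phi(y)-1|\le|y-1|$, we have $|v(Y)-u|\le|(Y-I)u|=|(Y-X)u|$.

Let $W(G)=V(X+\sigma G)/\sigma$, $F=W-uu^{\mathsf T}/\sigma$ and $A=a(P(X+\sigma G))$. By (iii), $|F|\le2|Gu|$.

For small $\epsilon$ the map $G\mapsto G+\epsilon W(G)$ is a bi-Lipschitz bijection, and by (i) it preserves $A$. Changing variables gives
$$\mathbb EA=\mathbb E\big[A\,e^{-\epsilon\langle G,W\rangle-\epsilon^2|W|^2/2}\det(I+\epsilon DW)\big].$$
Differentiating at $\epsilon=0$ shows that $\mathbb E[A(\langle G,W\rangle-\operatorname{div}W)]=0$. Therefore
$$u^{\mathsf T}\nabla h(X)u=\sigma^{-1}\mathbb E[A\langle G,uu^{\mathsf T}\rangle]=-\mathbb E[A\Xi],\qquad \Xi=\langle G,F\rangle-\operatorname{div}F.\tag{3.1}$$

Now let $|\theta|\le1/4$. The operator $\theta DF$ has at most $m$ nonzero eigenvalues, each of modulus at most $2|\theta|\le1/2$. Thus $\log\det(I-\theta DF)\ge-\theta\operatorname{div}F-4\theta^2m$. The change of variables $G\mapsto G-\theta F(G)$ then gives
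$$\mathbb E\,e^{\theta\Xi-2\theta^2|Gu|^2}\le e^{4\theta^2m}.$$
The Gaussian vector $Gu$ has covariance at most $I$, so $\mathbb Ee^{2\theta^2|Gu|^2}\le e^{4\theta^2m}$. By Cauchy–Schwarz, $\mathbb Ee^{t\Xi}\le e^{16t^2m}$ for $|t|\le1/8$.

Jensen's inequality for the probability measure with density $A/h(X)$ yields
$$t\,\mathbb E[A\Xi]/h(X)\le H+16t^2m.$$
Take $t=\pm\frac14\sqrt{H/m}$ and use (3.1). ∎

### 3.2. A barrier with a gap

We next construct a configuration that avoids zero and in which the Dyson drift pushes every point upward. We build a continuous version first, and discretize it with weighted Fekete points [16].

**Lemma 3.2.** *There are absolute constants $c_0\in(0,1]$ and $g_0,C_0>0$ with the following property. If $\sqrt{(\log m)/m}\le g\le g_0$, then there are $\gamma_1>\dots>\gamma_m$, at least $m/2-C_0mg\log^2(1/g)$ of them positive, such that $g\le|\gamma_i|\le3$ and*
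$$F_i:=\frac1m\sum_{j\ne i}\frac1{\gamma_i-\gamma_j}-\frac{\gamma_i}2\ \ge\ \frac{c_0g}{|\gamma_i|}\qquad(1\le i\le m).$$

*Proof.* We take $g_0$ small throughout. Then $gm\ge(\log2)/g_0$ is large.

*The continuous configuration.* Let
$$\zeta(t)=\min\{\tfrac12,\,2g(|t|^{-1}-1)_+\},\qquad M=\int\zeta\le Cg\log(1/g).$$
The function $\zeta$ is even and $g^{-1}$-Lipschitz. It equals $1/2$ on $[-3g,3g]$, and $\|\zeta\|_2^2\le Cg$. Its Hilbert transform $\tilde\zeta(x)=\mathrm{p.v.}\int\zeta(t)(t-x)^{-1}dt$ satisfies
$$\|\tilde\zeta\|_\infty\le C,\qquad\int_{-3}^3|\tilde\zeta|\le Cg\log^2(1/g).\tag{3.2}$$
For the first bound, split the integral at $|t-x|=g$ and use the Lipschitz bound and Cauchy–Schwarz. For the second, use M. Riesz's inequality $\|\tilde\zeta\|_p\le C(p-1)^{-1}\|\zeta\|_p$ with $p=1+1/\log(1/g)$, together with $\|\zeta\|_p\le M^{1/p}\le eM$.

Put $b=\sqrt{4-M^2}$ and $J=[-M-b,-M+b]$. On the upper half-plane define
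$$\Phi(z)=\frac12\sqrt{(z+M)^2-b^2}\;\exp\int\frac{\zeta(t)\,dt}{t-z},$$
with the square root asymptotic to $z$. Expanding at infinity gives $\Phi(z)=z/2-1/z+O(z^{-2})$. The function $\Phi$ is continuous up to the real line and is real off $J$. On $J$,
$$\Phi=\alpha\,(i\cos\pi\zeta-\sin\pi\zeta),\qquad\alpha(x)=\tfrac12\sqrt{b^2-(x+M)^2}\,e^{\tilde\zeta(x)}.$$
By Cauchy's formula, $z/2-\Phi(z)=\int(z-t)^{-1}d\mu(t)$, where $\mu$ is the probability measure with density $\pi^{-1}\alpha\cos\pi\zeta$ on $J$. Its support $\Sigma$ avoids $(-3g,3g)$. Comparing this density with the semicircle density and using (3.2), we get
$$\mu(0,\infty)=\tfrac12+O(g\log^2(1/g)).\tag{3.3}$$

The function $z/2-\Phi(z)$ is bounded by an absolute constant on the real line, hence on the half-plane. So the potential $U(z)=\int\log|z-t|\,d\mu(t)$ is $C$-Lipschitz on $\mathbb C$. It is continuously differentiable on $\mathbb R$, with
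$$U'(x)=x/2+\alpha(x)\sin\pi\zeta(x)\qquad(x\in J).$$

*Discretization.* Let $\xi_1>\dots>\xi_m$ maximize
$$\sum_{i<j}\log|\xi_i-\xi_j|-(m-1)\sum_iU(\xi_i)\tag{3.4}$$
over $\Sigma^m$. The function $z\mapsto\sum_{j\ne i}\log|z-\xi_j|-(m-1)U(z)$ is subharmonic off $\Sigma$, including at infinity. Its maximum over $\mathbb C$ is therefore attained on $\Sigma$, hence at $\xi_i$. Differentiating along $\mathbb R$ gives
$$\sum_{j\ne i}(\xi_i-\xi_j)^{-1}=(m-1)U'(\xi_i).$$

Set $\gamma_i=\xi_i-g$. Then $\gamma_i$ has the sign of $\xi_i$, we have $2g\le\frac23|\xi_i|\le|\gamma_i|\le3$, and
$$F_i=\alpha(\xi_i)\sin\pi\zeta(\xi_i)+\frac g2-\frac{U'(\xi_i)}m\ge\alpha(\xi_i)\sin\pi\zeta(\xi_i)+\frac g4 .$$
For $3g\le|x|\le1/2$ we have $\alpha(x)\ge c$ and $\zeta(x)\ge g/|x|$. For $|x|>1/2$ the term $g/4$ suffices. This proves the bound on $F_i$.

*Counting the positive points.* Let $\nu$ be the average of the uniform laws on the circles of radius $1/m$ about the $\xi_i$. By subharmonicity and the Lipschitz bound on $U$, the logarithmic energy of $\nu-\mu$ satisfies
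$$\mathcal E\le-\frac1{m^2}\sum_{i\ne j}\log|\xi_i-\xi_j|+\frac2m\sum_iU(\xi_i)-\int U\,d\mu+\frac{\log m+C}m .$$
The maximum of (3.4) is at least its mean under $\mu^{\otimes m}$, which is $-\binom m2\int U\,d\mu$. Hence $\mathcal E\le C(\log m)/m\le Cg^2$.

Choose a compactly supported Lipschitz function $\chi$ on $\mathbb C$ that equals $1$ within distance $g$ of $[3g,3]$, vanishes within distance $g$ of $[-3,-3g]$, and has $\int|\nabla\chi|^2\le C\log(1/g)$. A fixed function of $\arg z$ times a radial cutoff will do. By Green's formula and Cauchy–Schwarz,
$$\Big|\int\chi\,d(\nu-\mu)\Big|^2\le\frac{\mathcal E}{2\pi}\int|\nabla\chi|^2\le Cg^2\log(1/g).$$
The integral $\int\chi\,d\nu$ is the fraction of positive $\xi_i$, and $\int\chi\,d\mu=\mu(0,\infty)$. Now use (3.3). ∎

### 3.3. Confinement of the dimension

The following theorem is our main result. Its proof is a quantitative form of the usual comparison principle for Dyson's Brownian motion [1, Section 4.3].

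**Theorem 3.3.** *There is an absolute $c>0$ such that every subspace sampler satisfies, for all $T\ge0$ and $1\le k\le m/2$,*
$$\mathbb P\Big(\max_{t\le T}|d(X_t)-m/2|\ge k\Big)\le4m^2(T+1)\exp\Big(-\frac{c\,k^2}{m\log^4(m/k)}\Big).$$

*Proof.* Let $g=c_1(k/m)/\log^2(m/k)$, with $c_1$ so small that $g\le g_0$ and $C_0mg\log^2(1/g)<k$. Set
$$\theta=\frac{c_0gm}{12},\qquad\Lambda=\frac{\theta^2}m,\qquad H=\Big(\frac{c_0g}{64}\Big)^2m.$$
The process $-X_t$ is also a subspace sampler. So it suffices to bound the probability that $d(X_t)\le m/2-k$ for some $t\le T$ by $2m^2(T+1)e^{-H}$. We may assume $H>2\log m$, since otherwise this bound is trivial. Then $\Lambda\ge H\ge1$ and Lemma 3.2 applies.

*A Lyapunov function.* For $Z\in\operatorname{Sym}(m)$ and $r>0$, put $x_i=\lambda_i(Z)/\sqrt{mr/2}$ and $y_i=\gamma_i-x_i$. Define
$$\Psi(Z,r)=\sum_if(\theta y_i),\qquad f(y)=\sinh y_+-y_+ .$$
The function $f$ is $C^2$ and convex, and $f\le f'$ and $f''\le f'+1$. Write $w_i=f'(\theta y_i)\ge0$.

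Since $f(\theta g/2)\ge f(6\Lambda)\ge e^\Lambda$, we have
$$\Psi<e^\Lambda\ \Longrightarrow\ y_i<g/2\text{ for all }i\ \Longrightarrow\ d(Z)>m/2-k.\tag{3.5}$$

Let $Z_r$ be a standard Brownian motion in $\operatorname{Sym}(m)$ started from a matrix with distinct eigenvalues. In the time $\tau=\log r$, the vector $x$ is Dyson's diffusion, which has no collisions [1, Section 4.3]. Its generator is
$$\mathcal L=\frac1m\sum_i\partial_i^2+\sum_iD_i\partial_i,\qquad D_i=\frac1m\sum_{j\ne i}\frac1{x_i-x_j}-\frac{x_i}2 .$$
We can write
$$D_i=F_i+\frac{y_i}2+\frac1m\sum_{j\ne i}\frac{y_i-y_j}{(x_i-x_j)(\gamma_i-\gamma_j)}.$$
The denominators are positive, $(w_i-w_j)(y_i-y_j)\ge0$, and $w_iy_i\ge0$. Thus $\sum w_iD_i\ge\sum w_iF_i$. Since also $\theta/m\le F_i/4$,
$$\mathcal L\Psi\le\theta^2-\frac{3\theta}4\sum_iw_iF_i\le\Lambda(m-\Psi).\tag{3.6}$$
So $e^{\Lambda\tau}(\Psi-m)$ is a local supermartingale, bounded below on bounded time intervals. It follows that
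$$\mathbb E\,\Psi(X+\sigma G,s+\sigma^2)\le(1+\sigma^2/s)^{-\Lambda}\,\Psi(X,s)+m.\tag{3.7}$$
Letting $\sigma\to\infty$ and using Fatou's lemma gives $\mathbb E\Psi(G,1)\le m$.

*One step of the sampler.* Let $s_t$ be $1$ plus the sum of the squared step sizes of the proposals accepted before time $t$. Put $\bar\Psi=\min(1,e^{-\Lambda}\Psi)$. Condition on the history at time $t$, and write $X,s,\sigma,a$ for the current values. Almost surely $X$ has distinct eigenvalues. Let $p=\mathbb Ea(P(Y))$. We claim that
$$\mathbb E\big[a(P(Y))\,\bar\Psi(Y,s+\sigma^2)\big]\le p\,\bar\Psi(X,s)+\varepsilon,\qquad\varepsilon=2m^2e^{-H}.\tag{3.8}$$

The claim is clear if $\Psi(X,s)\ge e^\Lambda$ or $p\le e^{-H}$, so assume neither holds. If $s+\sigma^2\ge es$, then by (3.7) the left side is at most $(1+m)e^{-\Lambda}\le\varepsilon$.

Suppose that $s+\sigma^2<es$. Realize $Y$ as $Z_{s+\sigma^2}$, where $Z_s=X$, and let
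$$h_r(Z)=\mathbb E\,a\big(P(Z+\sqrt{s+\sigma^2-r}\;G)\big).$$
Then $h=h_r(Z_r)$ is a continuous martingale that starts at $p$ and ends at $a(P(Y))$. Let $\kappa$ be the first time that $h\le e^{-H}$, or $\Psi\ge e^\Lambda$, or $r=s+\sigma^2$.

By Itô's formula, the drift of $h\Psi$ in the time $\tau$ is
$$h\Big(\mathcal L\Psi-\theta\sum_iw_ie_i\Big),\qquad e_i=\frac{r}{\sqrt{mr/2}}\,\frac{u_i^{\mathsf T}\nabla h_r(Z_r)u_i}{h},$$
where $u_i$ is the $i$th unit eigenvector of $Z_r$. Before time $\kappa$, Lemma 3.1 gives
$$|x_ie_i|=\frac2m\,\frac{|\lambda_i\,u_i^{\mathsf T}\nabla h_r(Z_r)u_i|}{h}\le16\sqrt{H/m}=\frac{c_0g}4 .$$
If $w_i>0$, then $0<y_i<g/2$ by (3.5). So $|x_i|\ge|\gamma_i|/2$, and hence $|e_i|\le F_i/2$. By (3.6) the drift of $h\Psi$ is at most $\theta^2$.

The stopped process is bounded and the elapsed $\tau$-time is less than $1$. Therefore
$$\mathbb E[(h\Psi)_\kappa]\le p\Psi(X,s)+\theta^2 .$$
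In each of the three ways of stopping, the conditional expectation of $a(P(Y))\bar\Psi(Y,s+\sigma^2)$ at time $\kappa$ is at most $e^{-\Lambda}(h\Psi)_\kappa+e^{-H}$. Since $\theta\le m$, this proves (3.8).

*Conclusion.* A rejection has probability $1-p$ and leaves $(X,s)$ unchanged. So (3.8) says that $\bar\Psi(X_t,s_t)-t\varepsilon$ is a supermartingale. Its initial mean is at most $me^{-\Lambda}\le\varepsilon$. By optional stopping, $\bar\Psi$ reaches $1$ by time $T$ with probability at most $(T+1)\varepsilon$. The theorem follows from (3.5). ∎

## 4. Posterior sampling in equilibrium

Let $\pi_j=\varsigma(d(X)=j)$ be the prior on the dimension. This is the law of $d(G)$, so $\pi_j=\pi_{m-j}>0$. For integers $0\le d<m$ put
$$S_d=\pi_0+\dots+\pi_d,\qquad\beta_d=\frac{\pi_{d+1}}{S_d}=\frac{S_{d+1}}{S_d}-1 .$$

### 4.1. Log-concavity of the prior

We use the fact that the number of points in a set, for a determinantal process with Hermitian kernel, is a sum of independent Bernoulli variables. Their parameters are the eigenvalues of the kernel restricted to the set [13, Theorem 7].

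The GOE is not determinantal. Forrester and Lebowitz [7, Section 3] record the unimodality of its counting distribution in the bulk as expected but unproved. The next lemma, which passes to the bulk limit, supplies it. The proof combines the superposition idea of [8] with the particle–hole identity for discrete ensembles [4].

**Lemma 4.1.** *Let $J\subset\mathbb R$ be a Borel set, and let $p_j$ be the probability that $G$ has exactly $j$ eigenvalues in $J$. Then $p_j^2\ge p_{j-1}p_{j+1}$.*

*Proof.* The eigenvalue density is proportional to $\Delta(\lambda)\prod_ie^{-\lambda_i^2/2}$, where $\Delta$ is the absolute Vandermonde determinant. Take two independent spectra and condition on their union $\Omega$. Let $q(x)=\prod_{y\in\Omega}(x-y)$. The first spectrum is then an $m$-element subset $B\subset\Omega$ with probability proportional to
$$\Delta(B)\Delta(\Omega\setminus B)=\Delta(\Omega)\,\Delta(B)^2\prod_{x\in B}|q'(x)|^{-1}.$$
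This is a discrete orthogonal polynomial ensemble, so it is determinantal with a symmetric kernel. Hence $|B\cap J|$ has a unimodal conditional law.

When $|\Omega\cap J|=2j$, this law is symmetric about $j$, by the exchange $B\leftrightarrow\Omega\setminus B$. So it gives at least as much mass to $j$ as to $j+1$. Integrating over the event $|\Omega\cap J|=2j$ gives $p_j^2\ge p_{j+1}p_{j-1}$. ∎

In particular, $\pi_j$ is nondecreasing for $j\le m/2$ and $\beta_d$ is decreasing in $d$. Therefore
$$1+\beta_d\ge(S_{d'}/S_d)^{1/(d'-d)}\qquad(d<d'\le m).\tag{4.1}$$

### 4.2. A bottleneck common to all likelihoods

Let $\vartheta$ denote all the other parameters of the model. Consider any posterior of the form
$$\Pi(dX,d\vartheta)\propto\ell(P(X),\vartheta)\,\varsigma(dX)\,d\vartheta.$$
Let $(X_t,\vartheta_t)$ be a Markov chain with invariant law $\Pi$. We assume that $X_{t+1}$ is either $X_t$ or the proposal $(X_t+\sigma G)/|X_t+\sigma G|$, where $\sigma$ is fixed and $G$ is independent of the current state.

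**Theorem 4.2.** *Let $0\le d\le m/2-1$ and $A=\{d<d(X)<m-d\}$. For the stationary chain,*
$$\mathbb P(X_0\in A,\ X_1\notin A)=\mathbb P(X_0\notin A,\ X_1\in A)\le2\,\Pi(A)/\beta_d .$$
*A stationary run of $T$ steps therefore visits both $A$ and its complement with probability at most $4T/\beta_d$. If $0<\Pi(A)\le1/2$, then the time to mix to total variation distance $1/4$ is at least $\beta_d/8$.*

*Proof.* The equality holds by stationarity. Let $p(X)$ be the probability that the proposal from $X$ lies outside $A$. It depends only on the eigenvalues of $X$. The proposal preserves $\varsigma$, so $\int p\,d\varsigma=2S_d$.

Under $\varsigma$ the eigenvectors are Haar distributed and independent of the eigenvalues. On $\{d(X)=j\}$ the projection $P(X)$ depends only on the eigenvectors. So, given $d(X)=j$, the eigenvalues have the same law under $\Pi$ as under $\varsigma$. For $d<j<m-d$ this gives
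$$\mathbb E_\Pi[p(X)\mid d(X)=j]\le2S_d/\pi_j\le2S_d/\pi_{d+1}.$$
Averaging over $j$ proves the inequality, and a union bound gives the statement about runs.

Finally, the chain started from $\Pi(\cdot\mid A)$ leaves $A$ within $t$ steps with probability at most $2t/\beta_d$. Its distance from $\Pi$ at time $t$ is then at least $1/2-2t/\beta_d$. ∎

### 4.3. The size of the bottleneck

**Theorem 4.3.** *Write $k=m/2-d$.*

(i) *If $k\ge C\log m$, then $\beta_d\ge\exp(ck/\log m)$.*

(ii) *For each $\delta>0$ there is $c(\delta)>0$ such that $\beta_d\ge e^{c(\delta)m}$ when $k\ge\delta m$ and $m$ is large.*

(iii) *If $d=o(m)$, then $\beta_d\ge(2+\sqrt3)^{m-o(m)}$.*

*Proof.* (i) We prove a nonasymptotic tail bound of the form suggested by [14].

Let $n$ be the number of positive eigenvalues of an $m\times m$ matrix from the Gaussian unitary ensemble. Let $\psi_j$ be the Hermite functions and $B_{jl}=\int_0^\infty\psi_j\psi_l$. Then $n$ is a sum of independent Bernoulli variables whose parameters $p_i$ are the eigenvalues of $(B_{jl})_{j,l<m}$. The infinite matrix $B$ is a projection. So the numbers $p_i(1-p_i)$ are the squared singular values $s_i^2$ of the block $(B_{jl})_{j<m\le l}$.

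The Hermite equation gives
$$2(l-j)B_{jl}=\psi_j(0)\psi_l'(0)-\psi_j'(0)\psi_l(0).$$
We apply a bound of Beckermann and Townsend [2, Theorem 2.1 and the proof of Corollary 4.2]. Suppose that $D_1,D_2$ are real diagonal matrices with spectra in disjoint intervals whose endpoints have cross-ratio $\Gamma$, and that $D_1K-KD_2$ has rank at most two. Then
$$s_{2i+1}(K)\le4e^{-\pi^2i/\log(16\Gamma)}s_1(K).$$
Every finite truncation of our block satisfies this with $\Gamma\le m$. Hence $\min(p_i,1-p_i)\le2s_i^2\le Ce^{-ci/\log m}$.

With $n_0=\#\{i:p_i>1/2\}$ we obtain, for $\theta\ge1$,
$$\mathbb Ee^{\theta|n-n_0|}\le\prod_i\big(1+Ce^{\theta-ci/\log m}\big)\le e^{C\theta^2\log m}.$$
Since $n$ and $m-n$ have the same law, Cauchy–Schwarz lets us replace $n_0$ by $m/2$.

Forrester and Rains [8] proved that the even-numbered points in the union of independent GOE spectra of sizes $m$ and $m+1$ form a unitary spectrum of size $m$. So $n$ has the law of $\lfloor(d(G)+d(G'))/2\rfloor$, where $G'$ is an independent GOE matrix of size $m+1$. Jensen's inequality in $G'$ now gives $\mathbb Ee^{\theta|d(G)-m/2|}\le e^{C\theta^2\log m}$ for $\theta\ge1$.

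Thus $S_d\le e^{-ck^2/\log m}$ when $k\ge C\log m$. Apply (4.1) with $d'=\lfloor m/2\rfloor$, for which $S_{d'}\ge1/2$.

(ii) The spectral measure of $G/\sqrt{m/2}$ satisfies a large deviation principle at speed $m^2$ [3]. The rate function
$$\mathcal I(\mu)=\int\frac{x^2}4\,d\mu-\frac12\iint\log|x-y|\,d\mu\,d\mu+\text{const}$$
is good and vanishes only at the semicircle law. So $S_d\le e^{-c(\delta)m^2}$ for large $m$, and (4.1) applies as before.

(iii) The minimizer $\mu_0$ of $\mathcal I$ among measures on $(-\infty,0]$ was found in [6]. It is supported on $[-b,0]$ with $b=4/\sqrt3$, and
$$\int\frac{d\mu_0(y)}{z-y}=\frac z2-\frac12\Big(z-\frac b2\Big)\sqrt{\frac{z+b}z}.$$
The function $W(x)=\int\log|x-y|\,d\mu_0(y)-x^2/4$ is constant on $[-b,0]$. The substitution $x=b\sinh^2t$ gives
$$L:=W(b/2)-W(0)=\frac12\int_0^{b/2}\Big(\frac b2-x\Big)\sqrt{\frac{x+b}x}\,dx=\log(2+\sqrt3).$$

Fix $\eta>0$. Let $\nu$ be uniform on an interval about $b/2$ so short that $\int W\,d\nu\ge W(0)+L-\eta$. As $\epsilon\to0$,
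$$\mathcal I((1-\epsilon)\mu_0+\epsilon\nu)\le\mathcal I(\mu_0)-\epsilon(L-\eta)+O(\epsilon^2).$$
This mixture lies in the open set $\{\mu:\mu[0,\infty)<(1+\eta)\epsilon\}$. With $d'=\lceil(1+\eta)\epsilon m\rceil$, the large deviation lower bound gives
$$\liminf m^{-2}\log S_{d'}\ge-\mathcal I(\mu_0)+\epsilon(L-\eta)-O(\epsilon^2).$$

The sets $\{\mu:\mu(0,\infty)\le\delta\}$ are closed, and as $\delta\downarrow0$ they decrease to the set of measures on $(-\infty,0]$. Since $\mathcal I$ is good and $d=o(m)$, the upper bound gives $\limsup m^{-2}\log S_d\le-\mathcal I(\mu_0)$. By (4.1),
$$\liminf\frac1m\log(1+\beta_d)\ge\frac{L-\eta-O(\epsilon)}{1+\eta}.$$
Let $\epsilon\to0$ and then $\eta\to0$. ∎

## 5. Rounding by the trace

The procedure in [18, Theorem 2.2] sets the dimension equal to $\operatorname{tr}Q$ and keeps that many leading eigenvectors. This is not closest-subspace rounding, because the trace does not determine how many eigenvalues of $Q$ exceed $1/2$. That paper also uses the radius $\sqrt{m(m+1)/8}$ instead of $\sqrt m/2$.

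To separate the two changes, let $Q=I/2+RX$ with $|X|=1$. In this section $d(X)$ is the element of $\{0,\dots,m\}$ closest to $\operatorname{tr}Q$, and $P(X)$ projects onto the leading $d(X)$ eigenvectors. We define $\pi_j$, $S_d$ and $\beta_d$ accordingly.

**Theorem 5.1.** (i) *If $R=\sqrt m/2$ and $m\ge6$, then Theorem 4.2 holds for this rule, and $\beta_d\ge e^{2k-2}-1$ for $k=m/2-d\ge1$.*

(ii) *Let $R=\sqrt{m(m+1)/8}$ and $\sigma=1/(R\sqrt m)$, and let $m$ be large. From any $X$ with $0<d(X)<m$, the proposal has each of the dimensions $d(X)\pm1$ with probability at least $c$. A rule that accepts only moves toward a given dimension therefore reaches it in $O(m)$ expected steps.*

*Proof.* Put $q=\operatorname{tr}Q-m/2=R\operatorname{tr}X$.

(i) Under $\varsigma$, the density $f$ of $q$ is proportional to $(1-4q^2/m^2)_+^{(N-3)/2}$. So $\pi_j$ is symmetric and unimodal. The dimension is still a function of the eigenvalues, and the proof of Theorem 4.2 applies unchanged.

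Since $N-3\ge m^2/2$, the function $f(q)e^{q^2}$ is nonincreasing in $|q|$. For $q\le-k+1/2$ this gives
$$f(q+1)\ge e^{-2q-1}f(q)\ge e^{2k-2}f(q).$$
Integrating over these $q$ gives $S_{d+1}\ge e^{2k-2}S_d$.

(ii) The proposal has $q'=(q+\xi)/|X+\sigma G|$, where $\xi=\operatorname{tr}G/\sqrt m$ is standard normal. Since $\sigma^2=4/(Nm)$, we have $|X+\sigma G|^2=1+4/m+o_{\mathbb P}(1/m)$, uniformly in $X$. As $|q|\le m/2$, it follows that
$$q'=q-2q/m+\xi+o_{\mathbb P}(1),\qquad|2q/m|\le1.$$
Each neighbouring dimension corresponds to a set containing a unit interval within distance $1$ of $q$. It therefore receives probability at least $c$. ∎

## 6. Discussion

Placing all Grassmannians in one connected space does not remove the cost of moving between them. The likelihood is constant on the set of points that round to a given subspace, so it cannot help the walk to cross that set. With closest-subspace rounding the crossing takes exponential time at low dimensions, for every likelihood.

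Section 5 shows that the obstruction depends on the rounding rule. It disappears when the dimension is read from the trace on a sphere of radius of order $m$, which no longer contains the projections. Theorem 5.1(ii) concerns only movement between dimensions, and is not a mixing bound for a posterior. Our lower bounds are consequently about the geometric method described in [18], and not about the implementation behind its experiments. They also do not cover proposals informed by the data, or targets on the sphere that vary among points with the same subspace.

We have not proved matching upper bounds. From a random start we confine the dimension to a window of width $O(\sqrt m\log^{5/2}m)$ for polynomial time, whereas in equilibrium the bottleneck appears already at distance of order $\log^2m$. We expect the smaller window to be correct in both settings.
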